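# The Exact Trade-Off Between Worst and Expected Cost of Decision Trees with Unit-Cost Tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Saettler, Laber and Cicalese proved that every decision tree problem has a tree whose worst cost is within a factor $1+\rho$ of optimal and whose expected cost is within a factor $1/(1-e^{-\rho})$ of optimal. Their matching lower bound depends on one very expensive test, and they asked whether the trade-off vanishes asymptotically when all tests cost the same. We strengthen both bounds. Let $\lambda\in[0,1]$ be the ratio of the information-theoretic lower bound to the optimal worst cost. Up to an additive term, we lower the factor for the expected cost to
$$\frac{1}{1-(1-\lambda)e^{-\max\{\rho-\lambda,\,0\}}},$$
which is strictly smaller whenever $\lambda>0$. This factor is best possible for all $\rho$ and $\lambda$, even for identifying a uniformly random object with binary unit-cost tests. We also show that $1/(1-e^{-\rho})$ is the exact trade-off between depth and average depth for total Boolean functions under the uniform distribution. Either lower bound answers the open question in the negative. All the results extend, with explicit optimal factors, to every moment of the cost.

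**Keywords** Decision trees · Bicriteria optimization · Query complexity

## 1 Introduction

An instance of the decision tree problem is a tuple $I=(S,C,T,p,c)$. Here $S$ is a set of $n$ objects, $C$ is a partition of $S$ into at least two classes, and $p$ is a probability distribution on $S$. Each test $t\in T$ maps $S$ to a set of at most $\ell$ outcomes and has a cost $c(t)>0$. Objects of different classes differ on some test.

A decision tree finds the class of an unknown object by choosing tests adaptively. An internal node carries a test that splits the objects reaching it into at least two nonempty parts, and has one child for each part. A node is a leaf when all objects reaching it lie in one class. Any correct testing procedure becomes such a tree after redundant tests are deleted, so we often describe trees as procedures.

Let $\mathrm{cost}(D,s)$ be the total cost of the tests that $D$ performs on $s$. For real $q\ge1$ put
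$$\mathrm{cost}_W(D)=\max_{s\in S}\mathrm{cost}(D,s),\qquad \mathrm{cost}_q(D)=\Big(\sum_{s\in S}p(s)\,\mathrm{cost}(D,s)^q\Big)^{1/q}.$$
Their minima over all trees are $OPT_W(I)$ and $OPT_q(I)$. The expected cost is the case $q=1$.

Saettler, Laber and Cicalese [12] showed that for every $\rho>0$ some tree satisfies
$$\mathrm{cost}_W(D)\le(1+\rho)\,OPT_W(I),\qquad \mathrm{cost}_1(D)\le\frac{OPT_1(I)}{1-e^{-\rho}},\tag{1}$$
and that no smaller factor works for all instances. In their hard instances, one test of very large cost identifies every object, so a tree must pay for it in a single step. They asked whether the conflict disappears under uniform costs: for every $\epsilon>0$, does every sufficiently large unit-cost instance have a tree within a factor $1+\epsilon$ of both optima?

The question covers two standard settings.

- In a *uniform identification instance*, the tests are binary and cost 1, each object is its own class, and $p$ is uniform.
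- In a *Boolean instance*, $S$ is a full Boolean cube, the tests are its coordinates and cost 1, $p$ is uniform, and the classes are $f^{-1}(0)$ and $f^{-1}(1)$ for a Boolean function $f$.

We determine the trade-off in both.

### 1.1 Our Results

Let $c_{\min}$ be the smallest test cost and $p_{\max}$ the largest probability of a class. Define
$$L(I)=c_{\min}\log_\ell\frac1{p_{\max}},\qquad \lambda(I)=\frac{L(I)}{OPT_W(I)}.$$
Every tree has at least $1/p_{\max}$ leaves, so $0\le\lambda(I)\le1$. For uniform identification, $\lambda(I)=(\log_2 n)/OPT_W(I)$.

For $\rho>0$ and $\lambda\in[0,1]$, let
$$R_q(\rho,\lambda)=\left[1-(1-\lambda^q)\exp\left(-\int_\lambda^{\max\{\rho,\lambda\}}\frac{q\,t^{q-1}}{(1+t)^q-t^q}\,dt\right)\right]^{-1/q}.\tag{2}$$
This is continuous in $\lambda$. For the expected cost it reads
$$R_1(\rho,\lambda)=\begin{cases}\dfrac1{1-(1-\lambda)e^{\lambda-\rho}}&\text{if }\lambda\le\rho,\\[2mm] 1/\lambda&\text{if }\lambda\ge\rho.\end{cases}$$

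In Section 2 we show that every instance has a tree with
$$\mathrm{cost}_W(D)\le(1+\rho)OPT_W(I),\qquad \mathrm{cost}_q(D)\le R_q(\rho,\lambda(I))\,\big(OPT_q(I)+c_{\min}\big).$$
The factor $R_1(\rho,\lambda)$ equals that of (1) at $\lambda=0$ and decreases strictly to 1 at $\lambda=1$. For example, when $\rho=0.1$ and $\lambda=1/2$ it is 2, while (1) gives more than 10.

In Section 3 we show that $R_q(\rho,\lambda)$ is optimal for all $\rho$, $\lambda$ and $q$, already on uniform identification instances. We also show that $R_q(\rho,0)$ is optimal on Boolean instances. Thus the full loss in (1) occurs with unit costs, and the question of [12] has a negative answer even for $\epsilon=0.8$.

### 1.2 Related Work

The closest work is [12]. We use its procedure for merging two trees with a new analysis. We also borrow its idea of rare objects that constrain the worst cost while barely affecting the expectation. Its lower bound extends to uniform probabilities, but that extension keeps the expensive test and uses classes with many objects. An earlier version [11] gave the factor $1+1/\rho$ in general and $1+2/(\rho^2+2\rho)$ for unit costs.

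Truncating one solution and finishing with another appears in bicriteria scheduling, in the work of Stein and Wein [13] and Aslam et al. [2]. Choosing the truncation point is a form of ski rental, for which exponential distributions are known to be extremal [7].

For prefix codes, where every binary test is available, Milidiú and Laber [9] showed that both optima can be approached together. A recent preprint [15] gives simultaneous additive guarantees for membership queries, with an error that depends on the concept class. Polynomial-time simultaneous $O(\log n)$-approximations appear in [6, 14]. Chikalov, Hussain and Moshkov [4] study when a Boolean function has a tree that is exactly optimal for several measures.

Our Boolean construction adapts two ideas from the cheat sheets of Aaronson, Ben-David and Kothari [1]. One is to store data at an address that is expensive to compute. The other is to use an inner function with short certificates. We also use an inequality of O'Donnell and Servedio [10], and the standard random construction of a disperser for bit-fixing sources, a type of source studied in [5].

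## 2 Trade-Off: Upper Bound

Let $D_E$ and $D_W$ be trees for the same instance, and put $W=\mathrm{cost}_W(D_W)$. Algorithm 1 is the procedure of [12], with $\mathrm{cost}_q$ as the selection criterion.

> **Algorithm 1**
>
> 1. For $j\ge0$, define $D^j$ as follows. Follow $D_E$ as long as its next test keeps the total cost at most $j$. If this does not reach a leaf, run $D_W$.
> 2. Return a tree minimizing $\mathrm{cost}_q(D^j)$ over $0\le j\le\rho W$.

It suffices to try $j=0$ and the costs of initial segments of paths in $D_E$. The following is immediate from the construction.

**Proposition 1** *Every object satisfies $\mathrm{cost}(D^j,s)\le j+W$. If $\mathrm{cost}(D_E,s)\le j$, then $\mathrm{cost}(D^j,s)=\mathrm{cost}(D_E,s)$.*

Let $X=\mathrm{cost}(D_E,s)$ for $s$ drawn from $p$, and write $\|X\|_q=(\mathbb E X^q)^{1/q}$. We first compare the output of the algorithm with $X$ rounded up to a threshold. We then show that rounding up to $L(I)$ costs little.

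**Lemma 1** *For every $\lambda\in[0,1]$, the output $D$ of Algorithm 1 satisfies*
$$\mathrm{cost}_q(D)\le R_q(\rho,\lambda)\,\|\max\{X,\lambda W\}\|_q.$$

**Proof** Scale the costs so that $W=1$. Put $Y=\max\{X,\lambda\}$ and $V=\mathrm{cost}_q(D)^q$. The choice $j=0$ shows that $V\le1$. Define
$$\tau=\max\{\rho,\lambda\},\qquad g(t)=(1+t)^q-t^q,\qquad A(t)=\int_\lambda^t\frac{qu^{q-1}}{g(u)}\,du,$$
and, for $t\in[\lambda,\tau]$,
$$G(t)=\mathbb E\min\{Y,t\}^q=\lambda^q+\int_\lambda^t qu^{q-1}\Pr[Y>u]\,du.\tag{3}$$
For $\lambda\le t\le\rho$, Proposition 1 gives
$$V\le\mathbb E[Y^q;\,Y\le t]+(1+t)^q\Pr[Y>t]=G(t)+g(t)\Pr[Y>t].$$
By (3), it follows that $G'\ge A'\cdot(V-G)$ almost everywhere on $[\lambda,\tau]$. The absolutely continuous function $(V-G)e^{A}$ is therefore nonincreasing on this interval, which may be a single point. Using $V\le1$, we get
$$V-G(\tau)\le(V-\lambda^q)e^{-A(\tau)}\le V(1-\lambda^q)e^{-A(\tau)}.$$
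By (2), this rearranges to $V\,R_q(\rho,\lambda)^{-q}\le G(\tau)$. Finally, $G(\tau)\le\mathbb EY^q$. □

**Lemma 2** $\|\max\{X,L(I)\}\|_q\le\|X\|_q+c_{\min}$.

**Proof** Scale the costs so that $c_{\min}=1$, and write $L=L(I)$. Each leaf has probability at most $p_{\max}=\ell^{-L}$, and its cost is at least its depth. Kraft's inequality therefore gives $\mathbb E\,\ell^{L-X}\le1$.

Jensen's inequality now yields $L\le\mathbb EX\le\|X\|_q$. Since $\max\{u,0\}\le\ell^u$ for all real $u$, we also have $\mathbb E\max\{L-X,0\}\le1$. Hence
$$\mathbb E\max\{X,L\}^q\le\mathbb EX^q+qL^{q-1}\,\mathbb E\max\{L-X,0\}\le\|X\|_q^q+q\|X\|_q^{q-1}\le(\|X\|_q+1)^q.\qquad\square$$

**Theorem 1** *For every instance $I$, every $\rho>0$ and every $q\ge1$, there is a tree $D$ with $\mathrm{cost}_W(D)\le(1+\rho)OPT_W(I)$ and*
$$\mathrm{cost}_q(D)\le\min\Big\{R_q(\rho,0)\,OPT_q(I),\ \ R_q(\rho,\lambda(I))\,\big(OPT_q(I)+c_{\min}\big)\Big\}.$$

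**Proof** Run Algorithm 1 with $D_E$ optimal for $\mathrm{cost}_q$ and $D_W$ optimal for $\mathrm{cost}_W$. Proposition 1 bounds the worst cost. Lemma 1 with $\lambda=0$ gives the first term of the minimum. Lemma 1 with $\lambda=\lambda(I)$, followed by Lemma 2, gives the second. □

## 3 Trade-Off: Lower Bound

The lower bound rests on the following families of instances.

**Theorem 2** *Fix $\rho>0$, $q\ge1$, $\lambda\in[0,1]$ and $\delta\in(0,1)$. For every sufficiently large integer $W$, there is a uniform identification instance $I$ with $|\log_2n-\lambda W|\le\delta W$ such that:*

1. *$OPT_W(I)\le(1+\delta)W$.*
2. *$OPT_q(I)\le\big(1/R_q(\rho,\lambda)+\delta\big)W$.*
3. *Every tree $D$ with $\mathrm{cost}_W(D)\le(1+\rho)OPT_W(I)$ has $\mathrm{cost}_q(D)\ge(1-\delta)W$.*

*If $\lambda=0$, there is also a Boolean instance satisfying 1–3.*

**Theorem 3** *For all $\rho>0$, $q\ge1$ and $\lambda\in[0,1]$, there is a sequence of uniform identification instances along which $n\to\infty$, $\lambda(I)\to\lambda$ and*
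$$\frac{\min\{\mathrm{cost}_q(D):\ \mathrm{cost}_W(D)\le(1+\rho)OPT_W(I)\}}{OPT_q(I)}\ \longrightarrow\ R_q(\rho,\lambda).$$
*For $\lambda=0$ there is also such a sequence of Boolean instances.*

**Proof** Apply Theorem 2 with $\delta\to0$ and $W\to\infty$. Item 3, applied to a tree of optimal worst cost, gives $OPT_W(I)\ge(1-\delta)W$. Thus $OPT_W(I)/W\to1$, and $n>OPT_W(I)$ tends to infinity. For the identification instances it follows that $\lambda(I)\to\lambda$. For the Boolean instances $L(I)\le1$, so $\lambda(I)\to0$.

By items 2 and 3, the lower limit of the ratio is at least $R_q(\rho,\lambda)$. Theorem 1 gives the matching upper limit. For Boolean instances we use its first bound. For identification instances we use the second, together with $OPT_q(I)\ge\log_2n\to\infty$. □

Since $1/(1-e^{-0.8})>1.81$, the case $q=1$, $\lambda=0$, $\rho=0.8$ answers the question of [12].

**Corollary 1** *There are arbitrarily large uniform identification instances, and arbitrarily large Boolean instances, in which no tree is within a factor $1.8$ of both the optimal worst cost and the optimal expected cost.*

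The rest of this section proves Theorem 2.

### 3.1 The Plan Common to Both Constructions

Each object will have a hidden *type* in $\{1,\dots,K,\infty\}$, with type $\infty$ rare. One procedure classifies every object with about $W$ tests. A second classifies an object of type $i\le K$ after about $t_iW$ tests, but fails on type $\infty$. We will show that work on one procedure does almost nothing for the other. The numbers $t_i$ come from the next lemma, which is proved in the appendix.

**Lemma 3** *There are numbers $\lambda<t_1<\dots<t_K$ such that, with $t_0=0$ and*
$$\psi(i,j)=\begin{cases}t_i&\text{if }i\le j,\\1+t_j&\text{if }i>j,\end{cases}$$
*the following hold:*

(a) $\big(\frac1K\sum_{i=1}^Kt_i^q\big)^{1/q}\le1/R_q(\rho,\lambda)+\delta/2$.

(b) $\frac1K\sum_{i=1}^K\psi(i,j)^q\ge1$ *for every $j\in\{0,\dots,K\}$ with $t_j\le\rho$.*

Fix these numbers, and fix $\beta>0$ such that
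$$\text{no }t_i\text{ lies in }(\rho,\rho+\beta].\tag{4}$$
Asymptotic notation refers to $W\to\infty$ with the other parameters fixed. Throughout, $d=\lceil W^{3/4}\rceil$.

In the proofs of item 3, we put $H=(1+\rho)OPT_W(I)$ and let $D$ minimize $\mathrm{cost}_q$ among trees of depth at most $H$. Both proofs end with the following lemma, in which $J$ measures how far $D$ pursues the second procedure.

**Lemma 4** *Let $\eta\ge0$. Suppose that $s\in S$, $\iota\in\{1,\dots,K,\infty\}$ and $J\in\{0,\dots,K\}$ are jointly distributed so that:*

- *$s$ has distribution $p$;*
- *$\iota$ and $J$ are independent, and $\Pr[\iota=i]=1/K+o(1)$ for each $i\le K$;*
- *with probability $1-o(1)$ we have $\iota\le K$, $t_J\le\rho$ and $\mathrm{cost}(D,s)\ge(\psi(\iota,J)-\eta)W$.*

*Then $\mathrm{cost}_q(D)\ge(1-\eta-o(1))W$.*

**Proof** Let $Z=\psi(\iota,J)$ on the event in the third condition, and $Z=0$ elsewhere. Since $\psi$ is bounded, independence and Lemma 3(b) give
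$$\mathbb EZ^q\ge\sum_{j:\,t_j\le\rho}\Pr[J=j]\,\frac1K\sum_{i=1}^K\psi(i,j)^q-o(1)\ge1-o(1).$$
We always have $Z\le\mathrm{cost}(D,s)/W+\eta$. The triangle inequality for $\|\cdot\|_q$ completes the proof. □

### 3.2 The Structure of the Identification Instance

Put
$$m=\lfloor\lambda W\rfloor,\qquad h_i=\lceil t_iW\rceil,\qquad M=h_K,\qquad B=W+M-m,\qquad k=\lfloor\sqrt W\rfloor.$$
Then $h_0=0$ and $m\le\min\{W,h_1\}$.

**The set of objects.** For $\sigma=(x,y)\in\{0,1\}^W\times\{0,1\}^M$, define
$$z(\sigma)=(x_1\oplus y_1,\dots,x_m\oplus y_m,\ x_{m+1},\dots,x_W,\ y_{m+1},\dots,y_M)\in\{0,1\}^B.$$
Let $\Omega$ consist of the strings $\sigma$ for which $z(\sigma)$ has exactly $k$ ones. Take a set of $KW+1$ *labels*, with $W$ of each type $1,\dots,K$ and one of type $\infty$.

An object is a pair $(\sigma,a)$ with $\sigma\in\Omega$ and $a$ a label, and its type is that of $a$. The objects are equally likely, and each is its own class. Thus
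$$n=2^m\binom Bk(KW+1),\qquad\log_2n=\lambda W+o(W).$$

Assign distinct binary strings of a common length $b=O(\sqrt W\log W)$, all beginning with 1, to the $\binom Bk(KW+1)$ possible pairs $(z,a)$. The *tag* of an object $(\sigma,a)$ is the string assigned to $(z(\sigma),a)$. An object is determined by its tag together with either $x_1\dots x_m$ or $y_1\dots y_m$.

**The set of tests.** There are three kinds of tests, all binary and of cost 1.

- A *coordinate test* returns one bit of $x$ or $y$.
- For $u\in\{0,1\}^W$ and $1\le r\le b$, an *$x$-test with key $u$* returns 1 exactly when $x=u$ and bit $r$ of the tag is 1.
- For $1\le i\le K$, $u\in\{0,1\}^{h_i}$ and $1\le r\le b$, an *$i$-test with key $u$* returns 1 exactly when the type is $i$, $y_1\dots y_{h_i}=u$, and bit $r$ of the tag is 1.

### 3.3 Proof of Theorem 2 for Identification Instances

**Proof of 1** Read $x$, and then read the tag using the $x$-tests with key $x$. This identifies every object with $W+b$ tests. □

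**Proof of 2** Read $y$ from left to right. For each $i$, once $h_i$ bits are known, perform the $i$-test with these bits as its key and $r=1$. It returns 1 exactly when the type is $i$. In that case, read the tag with the same key and stop. If all $K$ attempts fail, use the procedure of item 1.

An object of type $i\le K$ costs at most $h_i+K+b=t_iW+o(W)$. Type $\infty$ costs $O(W)$ and has probability below $1/W$. Lemma 3(a) gives the claim. □

For item 3, we first show that a tree rarely finds a correct key without reading nearly all of it.

Every internal node of $D$ has two children. So for any $\sigma\in\{0,1\}^{W+M}$ we can define its *blind path*: the root-to-leaf path obtained by answering coordinate tests according to $\sigma$ and all other tests by 0.

An $x$-test *guesses* that $x$ equals its key, and an $i$-test guesses that $y_1\dots y_{h_i}$ equals its key. A leaf guesses that $x$ equals the $x$-part of the object at that leaf. A node on the blind path whose guess is correct for $\sigma$ is a *hit*, called an *$x$-hit* or an *$i$-hit* according to the guess. A hit is *lucky* if at least $d$ of the guessed coordinates have not been read by coordinate tests above it.

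**Proposition 2** *For $\sigma$ uniform in $\Omega$, the blind path contains a lucky hit with probability $o(1)$.*

**Proof** Put $\theta=k/B$, which is at most $1/2$ for large $W$. Consider the distribution
$$\nu(\sigma)=2^{-m}\,\theta^{|z(\sigma)|}(1-\theta)^{B-|z(\sigma)|}$$
on $\{0,1\}^{W+M}$, where $|z|$ is the number of ones in $z$. Conditioned on $\Omega$, it is uniform. Under $\nu$, the weight $|z(\sigma)|$ is binomial with mode $k$, so $\nu(\Omega)\ge1/(B+1)$.

Flipping one coordinate of $\sigma$ flips exactly one coordinate of $z(\sigma)$. Hence, given all other coordinates, a coordinate of $\sigma$ takes any specified value with $\nu$-probability at most $1-\theta$. By averaging, the same holds given any subset of the other coordinates.

Let $v$ be a node whose guess involves at least $d$ unread coordinates. Whether the blind path reaches $v$ depends only on the coordinates read above $v$. Given that it does, the chain rule shows that the guess is correct with probability at most $(1-\theta)^d$.

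A path has at most $H+1=O(W)$ nodes. Summing over $v$ and then conditioning on $\Omega$, we bound the probability of a lucky hit by
$$(B+1)(H+1)e^{-\theta d}.$$
This is $o(1)$, because $\theta d=\Theta(W^{1/4})$. □

**Proof of 3** Fix $\sigma\in\Omega$. Its blind path contains an $x$-hit. Indeed, if no internal node is an $x$-hit, then the object of type $\infty$ with string $\sigma$ follows the entire blind path, and so the leaf is an $x$-hit.

Let $P$ be the part of the blind path strictly above the first $x$-hit. Let $J$ be the largest $i$ such that $P$ contains an $i$-hit, or 0 if there is none. For a uniformly random object $s=(\sigma,a)$, the value $J$ depends only on $\sigma$. It is therefore independent of the type $\iota$.

Suppose that there is no lucky hit. Then $P$ reads at least $W-d$ coordinates of $x$ and at least $h_J-d$ coordinates of $y$. Its number of tests thus satisfies
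$$(1+t_J)W-2d\le|P|\le H\le(1+\rho)(W+b).\tag{5}$$
It follows that $t_J\le\rho+o(1)$. By (4), $t_J\le\rho$ for large $W$.

An object of type $i\le K$ with string $\sigma$ gives the blind answer at every node of $P$ that is not an $i$-hit. There are two cases.

- If $P$ contains an $i$-hit, then $i\le J$ and the object reaches the first such hit. Its cost is at least $h_i-d\ge\psi(i,J)W-d$.
- Otherwise the object traverses all of $P$. By (5), its cost is at least $(1+t_J)W-2d\ge\psi(i,J)W-2d$.

By Proposition 2, Lemma 4 applies with $\eta=2d/W=o(1)$. □

### 3.4 The Structure of the Boolean Instance

Now let $\lambda=0$. Tests with keys are no longer available, and the two procedures must give the same answer on every point of the cube. We start from a function that is much cheaper to certify than to evaluate.

Let $\mu$ be the recursive majority-of-three function of height $r$, on $N=3^r$ variables. A *certificate* is an assignment to exactly $2^r$ variables that forces the value of $\mu$. Every input agrees with a certificate, obtained by descending from the root and keeping, at each gate, two children that agree with it. Let $\Gamma$ be the set of certificates, so $|\Gamma|\le(2N)^{2^r}$. Let $\Delta$ be the minimum expected number of tests needed to evaluate $\mu$ on a uniform input.

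**Proposition 3** (a case of the inequality in [10]) $\Delta\ge(9/4)^r$.

**Proof** Use the values $\pm1$. The function $\mu$ is monotone and each variable $w_j$ is pivotal with probability $2^{-r}$, so $\sum_j\mathbb E[\mu(w)w_j]=(3/2)^r$.

Let $\Sigma$ be the sum of the variables read by an optimal tree. Unread variables have mean zero given the leaf, so $\mathbb E[\mu\Sigma]=(3/2)^r$. Since $\Sigma$ is a simple random walk at a bounded stopping time, $\mathbb E\Sigma^2=\Delta$. Now apply the Cauchy–Schwarz inequality. □

Consequently $\kappa=t_K\,2^r\log_2(2N)/\Delta$ tends to 0 as $r\to\infty$. Fix $r$, independently of $W$, so that
$$\kappa\le\delta/2,\qquad(2+\rho)\kappa<\beta.\tag{6}$$
For this construction, put $h_i=\lceil t_iW/\Delta\rceil$, $M=h_K$ and $b=\lceil\log_2W\rceil$.

**The variables.** An input consists of:

- a string $x\in\{0,1\}^W$;
- blocks $y^1,\dots,y^M\in\{0,1\}^N$;
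- a *cell* $(i,u)$ of $b$ bits for each $1\le i\le K$ and each $u\in\{0,1\}^{h_i}$.

The *active cell of level $i$* is the cell $(i,\ \mu(y^1)\dots\mu(y^{h_i}))$.

**The types.** For each level $i$, designate $\lceil2^b/(K-i+1)\rceil-1$ of the $b$-bit words as *stop words*. The type of an input is the first level whose active cell holds a stop word, or $\infty$ if there is none.

Given $x$ and the blocks, the active cells are uniform, and independent of each other and of the remaining cells. The fraction of stop words at level $i$ is below $1/(K-i+1)$ and tends to this value. At level $K$ it equals $1-2^{-b}$. Hence the type $\iota$ is independent of $x$ and the blocks, and
$$\Pr[\iota=i]=\frac1K+o(1)\quad(i\le K),\qquad\frac1{2KW}\le\Pr[\iota=\infty]\le\frac1W.\tag{7}$$

**The hints.** A *hint* is an element of $\mathcal H=\Gamma^M\cup\{\mathrm{void}\}$. Let
$$d_0=\lceil\log_2|\mathcal H|+2\log_2W\rceil\le\kappa W+O(\log W).$$
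Fix a map $\phi:\{0,1\}^W\to\mathcal H$ that is surjective on every subcube of dimension $d_0$. Such a map exists for large $W$. A random map misses a given hint on a given subcube with probability at most $\exp(-2^{d_0}/|\mathcal H|)\le e^{-W^2}$, and there are at most $3^W|\mathcal H|=2^{O(W)}$ pairs to consider.

**The function.** Set $f=1$ exactly when all of the following hold:

- $\phi(x)$ is not void;
- each block $y^j$ agrees with the $j$th certificate of $\phi(x)$;
- the type is $\infty$.

### 3.5 Proof of Theorem 2 for Boolean Instances

**Proof of 1** Read $x$ and check the certificates in $\phi(x)$. If the hint is void or a check fails, output 0. Otherwise every $\mu(y^j)$ is known, and reading the $K$ active cells determines $f$. Thus
$$OPT_W(I)\le W+2^rM+Kb\le(1+\kappa+o(1))W.\tag{8}$$
Item 1 follows from (6). □

**Proof of 2** Evaluate $\mu(y^1),\mu(y^2),\dots$ in order, each with a tree of expected cost $\Delta$. After $h_i$ blocks, read the active cell of level $i$, and output 0 if it holds a stop word. If no level stops, use the procedure of item 1.

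Given type $i\le K$, the cost is at most $Kb$ plus a sum of $h_i$ independent variables, each with mean $\Delta$ and bounded by $N$. After division by $W$, this bound is $O(1)$ and tends to $t_i$ in probability, so its $q$th moment tends to $t_i^q$. Type $\infty$ costs $O(W)$. The claim follows from (7) and Lemma 3(a). □

Call an input *regular* if, for every $i$, each test of the active cell of level $i$ on its path in $D$ is preceded by at least $t_iW-(N+1)d$ tests of block variables.

**Proposition 4** *A uniform input is regular with probability $1-o(1/W)$.*

**Proof** Call a block *open* if the bits read so far do not determine its value under $\mu$. We exclude two bad events.

The first is that, for some $i$, the tree tests the active cell of level $i$ while at least $d$ of the first $h_i$ blocks are open. Consider a node that tests a cell $(i,u)$ while this many blocks are open. Conditioned on reaching the node, the input is uniform on a subcube. The blocks are then independent, and each open block satisfies $\mu(y^j)\ne u_j$ with probability at least $2^{-N}$. Summing over nodes, the first event has probability at most $H(1-2^{-N})^d$.

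For the second event, let $\Delta(\pi)\in[0,N]$ be the minimum expected number of further tests needed to evaluate $\mu$ given a partial assignment $\pi$. For any unread variable $w$,
$$\Delta(\pi)\le1+\tfrac12\Delta(\pi,w=0)+\tfrac12\Delta(\pi,w=1).\tag{9}$$
Fix $i$. After $k$ steps of $D$, let $\pi_j$ be the part of block $j$ read so far, and put
$$Z_k=\#\{\text{tests made on the first }h_i\text{ blocks}\}+\sum_{j\le h_i}\Delta(\pi_j).$$
Keep $Z_k$ constant once a leaf is reached. By (9), this is a submartingale. Its increments have absolute value at most $N+1$, and $Z_0=h_i\Delta\ge t_iW$.

The second bad event is that $Z_k<Z_0-d$ for some $i\le K$ and $k\le H$. By Azuma's inequality [3, 8], its probability is at most
$$KH\exp\Big(-\frac{d^2}{2H(N+1)^2}\Big).$$

Since $H=O(W)$ and $N$ is fixed, both probabilities are $o(1/W)$. Suppose that neither event occurs, and that the active cell of level $i$ is about to be tested. Fewer than $d$ of the first $h_i$ blocks are open, so $\sum_{j\le h_i}\Delta(\pi_j)\le Nd$. As $Z_k\ge t_iW-d$, at least $t_iW-(N+1)d$ block variables have been tested. □

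**Proof of 3** Let $s_\infty$ be a uniform input of type $\infty$. By (7) and Proposition 4, it is regular with probability $1-o(1)$. Let $P$ be its path in $D$. Let $J$ be the highest level whose active cell is tested on $P$, or 0 if there is none.

The path $P$ reads more than $W-d_0$ bits of $x$. Otherwise, by changing unread bits of $x$, we could make $\phi(x)$ void. We could also make it a list of certificates that agree with the blocks. The type stays $\infty$ in both cases, so two inputs with different values of $f$ would reach the same leaf.

When $s_\infty$ is regular, we therefore have
$$|P|\ge(1+t_J-\eta)W,\qquad\text{where }\ \eta=\frac{d_0+(N+1)d}{W}\le\kappa+o(1).\tag{10}$$
Since $|P|\le H$, inequality (8) gives $t_J\le\rho+(2+\rho)\kappa+o(1)$. By (4) and (6), $t_J\le\rho$ for large $W$.

Now draw $\iota$ from the distribution of types, independently of $s_\infty$. If $\iota=\infty$, set $s=s_\infty$. Otherwise obtain $s$ from $s_\infty$ by writing a uniform stop word in the active cell of level $\iota$, and independent uniform words in the active cells of higher levels. Given $\iota$, the input $s$ is uniform among the inputs of that type. So $s$ is uniform on the cube, and $J$ is independent of $\iota$.

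Suppose that $s_\infty$ is regular and $\iota\le K$. There are two cases.

- If $\iota>J$, then $P$ tests no modified cell. So $s$ follows $P$, and its cost is at least $(1+t_J-\eta)W$ by (10).
- If $\iota\le J$, then $s$ follows $P$ up to the first test of an active cell of level at least $\iota$. By regularity, its cost is at least $(t_\iota-\eta)W$.

Lemma 4 gives $\mathrm{cost}_q(D)\ge(1-\kappa-o(1))W$. By (6), this is at least $(1-\delta)W$ for large $W$. □

## 4 Further Observations and Open Problems

Theorems 1 and 3 determine the asymptotically optimal factor for all $\rho$, $\lambda$ and $q$. By (2), this factor equals 1 only when $\lambda=1$. So for uniform identification, both optima can always be approached together when $OPT_W(I)=(1+o(1))\log_2n$. This fails if $1+o(1)$ is replaced by any constant greater than 1.

Item 3 of Theorem 2 holds for each tree separately. The lower bounds therefore also apply to randomized strategies that are always correct and always respect the bound on the worst cost.

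Our Boolean functions are not monotone, and their number of variables is exponential in their depth. We leave open whether $1/(1-e^{-\rho})$ remains the right factor for monotone functions, or for functions whose number of variables is polynomial in their depth. We have also not determined the best rate of convergence in Theorem 3.

## Appendix: Proof of Lemma 3

We construct a distribution for which the argument of Lemma 1 is tight, and then discretize it. Use $\tau$, $g$ and $A$ from that proof, and put
$$U(t)=(1-\lambda^q)e^{-A(t)}.$$
On $[\lambda,\tau]$, the function $g$ is nondecreasing and at least 1. So $U/g$ is continuous and nonincreasing, with values in $[0,1]$. Let $Y$ take values in $[\lambda,\tau]$ and satisfy
$$\Pr[Y>t]=U(t)/g(t)\qquad(\lambda\le t<\tau).$$
If $\tau=\lambda$, this means $Y=\lambda$.

Define $G$ by (3). Then $G'=A'U=-U'$ and $G(\lambda)=1-U(\lambda)$, so $G=1-U$ on $[\lambda,\tau]$. In particular,
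$$\mathbb EY^q=1-U(\tau)=R_q(\rho,\lambda)^{-q}.\tag{11}$$
For $\lambda<t\le\rho$, continuity gives $\Pr[Y\ge t]=U(t)/g(t)$. Hence
$$\mathbb E[Y^q;\,Y<t]+(1+t)^q\Pr[Y\ge t]=G(t)+U(t)=1.\tag{12}$$

Write $Y=Q(\xi)$, where $\xi$ is uniform on $(0,1]$ and $Q:(0,1]\to[\lambda,\tau]$ is nondecreasing. Define
$$t_i=Q(i/K)+i/K^2\qquad(1\le i\le K).$$
These numbers are strictly increasing and exceed $\lambda$. Riemann sums of the bounded monotone function $Q^q$ converge to its integral, so $\frac1K\sum_it_i^q\to\mathbb EY^q$ as $K\to\infty$. By (11), part (a) holds for large $K$.

Part (b) is an equality when $j=0$. Let $j\ge1$ with $t_j\le\rho$, and put $i=\lceil K\xi\rceil$. Then $i$ is uniform on $\{1,\dots,K\}$ and $Y<t_i$.

- If $Y\ge t_j$, then $i>j$, so $\psi(i,j)=1+t_j$.
- If $Y<t_j$, then both $t_i$ and $1+t_j$ exceed $Y$, so $\psi(i,j)\ge Y$.

Thus $\mathbb E\,\psi(i,j)^q$ is at least the left side of (12) at $t=t_j$, which equals 1. □
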